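# A Test-Vector Proof for Data-Driven Robust Safety Controllers of Input-Affine Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Akbarzadeh, Ashoori and Lavaei on *robust control barrier certificates (R-CBCs)* and *robust safety controllers (R-SCs)*. The theorem concerns discrete-time input-affine polynomial systems with unknown coefficients, a known dictionary of monomials, and a known disturbance bound. It states that every solution of certain data-based conditions, chiefly a matrix inequality, yields a quadratic certificate and an explicit feedback. As in the original proof, the values of this feedback are taken to be admissible inputs. We evaluate the matrix inequality at *one vector*, built from the current and next states, and complete one square. No Schur complement or transposed Lyapunov inequality is needed, and all constants are preserved. A scalar case study shows that the resulting decrease inequality can hold with equality, and that admissibility of the feedback is not automatic when inputs are bounded.

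## I. Introduction

A safety-critical system often has to be controlled before a reliable model of it is available. *Indirect* data-driven methods respond by identifying a model first. *Direct* methods impose conditions on the measurements themselves, as in the parameterization of De Persis and Tesi [2] and its extension to polynomial systems [3]. The guarantee then rests on a theorem that converts a condition on data into a property of the unknown system, so it matters that this theorem be easy to check.

For safety, the desired property is usually the existence of a barrier certificate [4], a function with a sublevel set that traps the trajectories and excludes the unsafe states. Luppi et al. [5] design invariant sets from noisy data for continuous-time polynomial systems. Samari et al. [6] construct barrier certificates in discrete time from a single trajectory without disturbances. Akbarzadeh, Ashoori and Lavaei [1, Theorem 2] allow both bounded disturbances and a state-dependent input matrix, and their theorem is our subject. Later work adds physical prior information [7] and time delays [8].

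The proof in [1] follows the pattern established for linear systems by van Waarde, Camlibel and Mesbahi [9]. After a lemma representing the closed loop, it has three stages. First, the Cauchy–Schwarz and Young inequalities separate the disturbance, leaving a Lyapunov matrix inequality. Second, a Schur complement replaces this inequality by its transposed form. Lastly, the S-procedure combines the transposed form with a noise bound, itself obtained by a Schur complement, and a further Schur complement removes a nonlinear term. The proof of the variant in [7] also passes through the transposed inequality and the S-procedure.

**Primary Contributions.** We prove the theorem of [1] without any of these intermediate matrix inequalities. The barrier condition concerns one transition $x\mapsto x^+$ at a time, and we exhibit, for each transition, one vector at which the assumed matrix inequality gives the condition up to a square. The setting is that of [1]: the dictionary and the disturbance bound are known, the data-based conditions are assumed solvable, and the resulting feedback is assumed admissible. The proof uses no external result.

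The theorem belongs to [1], and the contribution here is the choice of the vector and the proof it gives. Discarding a multiplier term of known sign is the elementary direction of the S-procedure, as used in [1], [9]. Keeping $x$ and $x^+$ together as variables, without substituting the dynamics, is familiar from de Oliveira and Skelton [10]. Multiplying an enlarged matrix inequality by a factor containing the system matrix is likewise a standard device; see [11].

## II. System Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\mathbb I_n$ for the identity, and $[a;b;c]$ for vertical stacking. The symbols $\succ$ and $\preceq$ refer to the order on symmetric matrices, and $\star$ marks a block determined by symmetry. A left pseudoinverse of $L$ is written $L^\dagger$, so $L^\dagger L$ is the identity. As in [1], $\pi$ is a positive parameter.

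### B. Discrete-Time Input-Affine Polynomial Systems

**Definition 1 (dt-IAPS).** A discrete-time input-affine polynomial system has the form

$$
\Theta:\quad x^+=A\mathcal R(x)+B\mathcal G(x)u+w. \tag{1}
$$

Its state lies in $X\subseteq\mathbb R^n$, its input in $U\subseteq\mathbb R^m$, and its disturbance in

$$
W(\delta)=\{w\in\mathbb R^n:\|w\|^2\le\delta\},\qquad \delta\ge0. \tag{2}
$$

The entries of $\mathcal R(x)\in\mathbb R^N$ and $\mathcal G(x)\in\mathbb R^{\hat N\times m}$ are monomials, and $\mathcal R(x)=\mathbb L(x)x$ for a matrix $\mathbb L(x)\in\mathbb R^{N\times n}$.

The dictionaries $\mathcal R$ and $\mathcal G$, which may contain redundant terms, and the bound $\delta$ are known. The matrix $\tilde A:=[A\;\;B]$ is unknown.

### C. Robust Control Barrier Certificates

Let $X_0,X_1\subseteq X$ be disjoint sets of initial and unsafe states.

**Definition 2 (R-CBC [1]).** A function $\mathcal B:\mathbb R^n\to[0,\infty)$ is an R-CBC for $\Theta$, with R-SC $u:\tilde X\to U$, if there are constants $\gamma_2>\gamma_1>0$, $\rho\ge0$ and $\lambda\in(0,1]$ such that

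$$
\mathcal B(x)\le\gamma_1\qquad \forall x\in X_0, \tag{3a}
$$

$$
\mathcal B(x)\ge\gamma_2\qquad \forall x\in X_1, \tag{3b}
$$

$$
\mathcal B(x^+)\le\lambda\mathcal B(x)+\rho\|w\|^2\qquad \forall x\in\tilde X,\ \forall w\in W(\delta), \tag{3c}
$$

$$
c:=\rho\delta\le(1-\lambda)\gamma_2. \tag{3d}
$$

Here $\tilde X=\{x\in X:\mathcal B(x)<\gamma_2\}$, and $x^+$ is given by (1) with input $u(x)$.

The following standard consequence explains the definition. It is not used in the main proof.

**Theorem 1 (Robust Safety Guarantee, cf. [1, Theorem 1]).** *Under an R-SC, a trajectory starting in $X_0$ avoids $X_1$ for as long as it stays in $X$. If $\{x\in\mathbb R^n:\mathcal B(x)<\gamma_2\}\subseteq X$, it avoids $X_1$ forever.*

*Proof.* Initially $\mathcal B(x)\le\gamma_1<\gamma_2$. If $x\in\tilde X$, then $\mathcal B(x^+)<\lambda\gamma_2+c\le\gamma_2$. Both claims follow by induction and (3b). ∎

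Condition (3c) involves the unknown $\tilde A$, which leads to the problem solved in [1].

> **Problem 1.** From one finite input-state trajectory of $\Theta$, give conditions that do not involve $\tilde A$ and whose solutions provide an R-CBC and its R-SC.

## III. Data-Driven Construction of R-CBCs and R-SCs

Consider a trajectory of (1) of length $T$, with unmeasured disturbances $w(0),\dots,w(T-1)\in W(\delta)$. Define

$$
\begin{aligned}
\mathbb U_{0,T}&=[u(0)\ \cdots\ u(T-1)],\\
\mathbb X_{1,T}&=[x(1)\ \cdots\ x(T)],\\
\mathbb R_{0,T}&=[\mathcal R(x(0))\ \cdots\ \mathcal R(x(T-1))],\\
\mathbb G_{0,T}&=[\mathcal G(x(0))u(0)\ \cdots\ \mathcal G(x(T-1))u(T-1)],
\end{aligned}
$$

and put $\hat{\mathbb R}=[\mathbb R_{0,T};\mathbb G_{0,T}]$ and $\tilde{\mathbb R}(x)=[\mathbb R_{0,T};\mathcal G(x)\mathbb U_{0,T}]$. Reading (1) column by column gives

$$
\mathbb X_{1,T}-\tilde A\hat{\mathbb R}=[w(0)\ \cdots\ w(T-1)]. \tag{4}
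$$

**Theorem 2 (Data-driven R-CBC and R-SC [1, Theorem 2]).** *Let $P\succ0$, $\lambda\in(0,1]$, $\pi>0$ and $\gamma_2>\gamma_1>0$. Set*

$$
\mathcal B(x)=x^\top Px,\qquad \rho=\Big(1+\frac1\pi\Big)\|\sqrt P\|^2,
$$

*and assume $\rho\delta\le(1-\lambda)\gamma_2$. Suppose that $\mathcal H(x)\in\mathbb R^{T\times n}$ and $\alpha(x)>0$ satisfy*

$$
\mathbb R_{0,T}\mathcal H(x)=\mathbb L(x)P^{-1}\qquad\forall x\in X, \tag{5a}
$$

$$
x^\top Px\le\gamma_1\quad\forall x\in X_0,\qquad x^\top Px\ge\gamma_2\quad\forall x\in X_1, \tag{5b}
$$

$$
F(x)-\alpha(x)D\preceq0\qquad\forall x\in\tilde X, \tag{5c}
$$

*where*

$$
F(x)=\begin{bmatrix}-\lambda P^{-1}&0&0\\ \star&0&\tilde{\mathbb R}(x)\mathcal H(x)\\ \star&\star&-(1+\pi)^{-1}P^{-1}\end{bmatrix},
$$

$$
D=\begin{bmatrix}\mathbb X_{1,T}\mathbb X_{1,T}^\top-T\delta\mathbb I_n&-\mathbb X_{1,T}\hat{\mathbb R}^\top&0\\ \star&\hat{\mathbb R}\hat{\mathbb R}^\top&0\\ \star&\star&0\end{bmatrix}.
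$$

*Then (3a)–(3d) hold under the feedback $u(x)=\mathbb U_{0,T}\mathcal H(x)Px$. Thus $\mathcal B$ is an R-CBC with R-SC $u$, provided $u(\tilde X)\subseteq U$, which is automatic when $U=\mathbb R^m$.*

*Proof.* Conditions (3a), (3b) and (3d) are hypotheses. To prove (3c), fix $x\in\tilde X$ and $w\in W(\delta)$. By (5a), $\tilde{\mathbb R}(x)\mathcal H(x)Px=[\mathcal R(x);\mathcal G(x)u(x)]$, so

$$
\tilde A\,\tilde{\mathbb R}(x)\mathcal H(x)Px=x^+-w. \tag{6}
$$

We test (5c) at the vector

$$
\xi=\big[\,y;\ \tilde A^\top y;\ \mu Px\,\big],\qquad y=Px^+,\quad \mu=\lambda(1+\pi).
$$

By (4) and the Cauchy–Schwarz inequality,

$$
\xi^\top D\xi=\big\|(\mathbb X_{1,T}-\tilde A\hat{\mathbb R})^\top y\big\|^2-T\delta\|y\|^2=\sum_{k=0}^{T-1}\Big((w(k)^\top y)^2-\delta\|y\|^2\Big)\le0.
$$

Hence (5c) gives $\xi^\top F(x)\xi\le0$. By (6), this reads

$$
-\lambda\mathcal B(x^+)+2\mu\,y^\top(x^+-w)-\lambda\mu\,\mathcal B(x)\le0.
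$$

Divide by $\mu$ and put $\theta=\pi/(1+\pi)$. Since $\lambda/\mu=1-\theta$ and $y^\top x^+=\mathcal B(x^+)$, we obtain

$$
\begin{aligned}
\lambda\mathcal B(x)&\ge(1+\theta)\mathcal B(x^+)-2y^\top w\\
&=\mathcal B(x^+)+\theta^{-1}\mathcal B(\theta x^+-w)-\theta^{-1}\mathcal B(w).
\end{aligned}
$$

The middle term is nonnegative, and $\theta^{-1}\mathcal B(w)=(1+1/\pi)\|\sqrt P\,w\|^2\le\rho\|w\|^2$. This proves (3c). ∎

**Remark 1 (Agreement with the statement in [1]).** In the level conditions, the certificate and the controller, [1] writes $P$ as $[\mathbb L(x)^\dagger\mathbb R_{0,T}\mathcal H(x)]^{-1}$. Multiplying (5a) on the left by $\mathbb L(x)^\dagger$ shows that this is the same matrix. The full row rank of $\mathbb R_{0,T}$, assumed in [1], makes (5a) solvable and is not needed once a solution is given. The proviso $u(\tilde X)\subseteq U$ is tacit in [1], where neither the conditions nor the proof involve $U$; the sequel [8] sets $U=\mathbb R^m$. Section IV shows that the conclusion can fail without it.

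**Remark 2 (Choice of the vector).** The form $[y;\tilde A^\top y]$ of the first two blocks turns $D$ into the noise bound, whatever $y$ is. The choice $y=Px^+$, with a multiple of $Px$ in the last block, turns the two copies of $P^{-1}$ into $\mathcal B(x^+)$ and $\mathcal B(x)$. The off-diagonal block then produces the dynamics (6). Because the certificate appears directly, there is nothing to transpose. The vector $\xi$ depends on unknown quantities, but (5c) holds for every vector, so $\xi$ never has to be computed.

**Remark 3 (Other noise descriptions).** The proof uses $D$ only through $\xi^\top D\xi\le0$. It therefore applies unchanged when $\alpha(x)D$ is replaced by a nonnegative combination of matrices whose quadratic forms are nonpositive at all vectors $[y;\tilde A^\top y;z]$. An example is the use of one multiplier per sample, as in [7], [12].

## IV. Case Study

We give an instance that can be checked by hand and in which (3c) is tight. Fix any $\lambda\in(0,1)$ and $\pi>0$, put $\kappa=\sqrt{\lambda/(1+\pi)}$, and consider

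$$
x^+=2x+u+w,\qquad X=U=\mathbb R,\qquad \delta=4\kappa^2,
$$

with $\mathcal R(x)=x$ and $\mathcal G=\mathbb L=1$. Take $T=2$, $x(0)=2$, $w(0)=w(1)=-2\kappa$, and $\mathbb U_{0,T}=[2\kappa-2\;\;\;2\kappa-6]$. Then

$$
\mathbb R_{0,T}=[2\;\;\;2],\qquad \mathbb X_{1,T}=[2\;\;-2],\qquad \tilde{\mathbb R}(x)=\hat{\mathbb R}.
$$

**Verification of the conditions.** Choose $P=1$, $\mathcal H=[\tfrac14;\tfrac14]$ and $\alpha=(1+\pi)/8$, so that $\rho=1+1/\pi$. Condition (5a) holds, and

$$
\mathbb X_{1,T}\mathcal H=0,\qquad \alpha T\delta=\lambda,\qquad \|\mathcal H\|^2/\alpha=(1+\pi)^{-1}.
$$

For $\zeta=[a;v;z]$ with $a,z\in\mathbb R$ and $v\in\mathbb R^2$, put $e=\mathbb X_{1,T}^\top a-\hat{\mathbb R}^\top v$. The three identities give

$$
\zeta^\top(F-\alpha D)\zeta=-2z\,e^\top\mathcal H-\frac{z^2}{1+\pi}-\alpha\|e\|^2=-\alpha\Big\|e+\frac z\alpha\mathcal H\Big\|^2\le0,
$$

which is (5c). Finally, choose $r>7$ with $(1-\lambda)r^2\ge\rho\delta$. The remaining hypotheses hold with $X_0=[-1,1]$, $X_1=\{|x|\ge r\}$, $\gamma_1=1$ and $\gamma_2=r^2$.

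**Tightness.** Theorem 2 returns $u=(\kappa-2)x$. The closed loop is $x^+=\kappa x+w$, and

$$
\lambda x^2+\rho w^2-(x^+)^2=\frac1\pi(\pi\kappa x-w)^2.
$$

Equality holds in (3c) at $w=\pi\kappa x$, which lies in $W(\delta)$ for small $x\ne0$. For this certificate and controller, neither $\lambda$ nor $\rho$ can be lowered while the other is held fixed.

**Bounded inputs.** Now replace $U$ by $[-6,6]$. The recorded inputs remain admissible, and (5a)–(5c) are unchanged. At $x=7\in\tilde X$ with $w=0$, however, every admissible input gives $x^+\ge8$, so (3c) fails. The data-based conditions alone therefore do not give an R-CBC for an arbitrary input set.

## V. Conclusion

The data-driven barrier theorem of [1] follows from one evaluation of its matrix inequality and one completed square, with the original certificate, controller and constants. The argument is pointwise in the state and uses the noise model only through the sign of one scalar. It would be of interest to see whether a vector built from the state history shortens the analysis of the delayed systems in [8] in the same way.
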